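# Online Matching with Vertex Locking: A Proof Without Prices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Coté, Meyerson, Roytman, Shindler and Tagiku reduce energy-efficient packet scheduling to a weighted bipartite matching problem in which one side arrives online and the other side locks online. Their leading result is that always following a maximum-weight matching of the available nodes is 2-competitive. We give a short, self-contained proof of this theorem for the same algorithm, with arbitrary edge weights and arbitrary tie-breaking. The proof consists of one swap along a path and one potential function. It uses no flows, prices or duality.

## 1 Introduction

A transmitter which sends more packets in a time step spends more energy on each of them. An online scheduler must therefore weigh the cost of sending a packet now against the risk that later steps will be crowded. A natural policy is to compute the best schedule for the packets on hand and follow it until something new arrives. Coté *et al.* [3, Theorem 1] showed that this policy earns at least half of the optimum profit for unit-size packets and convex energy costs. They proved this in the more general setting of *online maximum-weight matching with vertex locking*. This paper gives a simpler proof of that theorem. The other scheduling problems of [3] are not considered here.

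The original proof assigns a price to each transmission slot, namely the amount by which the best current matching would suffer if the slot were deleted. Most of the work goes into showing that prices never fall. For an arrival, this is done by building two flow networks with dummy vertices, superimposing them, and decomposing an optimum flow of the result. The final prices and the gains from arrivals are then shown to cover every edge weight.

Our proof differs in two ways. First, it follows a single number through time instead of a price for every slot. We put the packets waiting for the algorithm and those waiting for the optimum into one pool, as separate copies, and consider the best matching of this pool. When a packet improves the algorithm's plan by $\Delta$, each of its two copies improves the pool by at most $\Delta$. Whatever the optimum earns comes out of the pool. The ratio is two because there are two copies.

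Second, the only structural fact we need is that a packet adds less to a larger set of packets. This concerns one distinguished node and a fixed set of slots. It follows from swapping a single path, with no case analysis on where the path ends.

### 1.1 Related Work

The problem, the algorithm, the theorem and the reduction from scheduling are due to [3]. The same guarantee appears in the work of Rajaraman, Vaze and Reddy [7] on age of information. Ashlagi *et al.* [1, 2] obtain ratio two in a closely related model by maintaining a maximum-weight matching with an ascending auction. Their primal-dual analysis rests on monotone prices, complementary slackness, and conservation of the sum of prices and margins.

Ratio two is also attained by a different algorithm, the greedy rule for matching with free disposal [4, 6], which never reuses a displaced node (see [1, 7]). Its analysis is very short, and we do not claim to shorten it. However, that analysis needs the weight held by each slot never to decrease. This is false for the algorithm of [3], so the argument does not prove their theorem. Our proof covers both algorithms (Appendix A).

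Lemma 1 below is Shapley's theorem that nodes on the same side of an assignment problem are substitutes [8]. We prove it in full by the standard alternating-path argument. The flow argument of [3] establishes the companion fact that nodes on opposite sides are complements. Evaluating a submodular function on the union of two solutions is familiar from [5, 6]. Amortizing against the current plan and the adversary's pending packets is common in packet scheduling (*e.g.* [9]). Our contribution is the pooled potential, which to our knowledge has not been used for this theorem.

## 2 Multi-Speed Packet Scheduling by Repeated Matching

Unit-size packets arrive online. Packet $p$ may be sent at any step $t$ between its arrival and its deadline, and then earns $v_p(t)\ge 0$. Sending $k$ packets in one step costs $c(k)$, where $c$ is convex and increasing with $c(0)=0$. The profit of a schedule is its earnings minus its costs.

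As in [3], create a slot $(t,i)$ for the $i$th transmission of step $t$. Join it to each packet $p$ that may be sent at step $t$ by an edge of weight $v_p(t)-[c(i)-c(i-1)]$. A schedule gives a matching whose weight equals its profit. Conversely, a matching gives a schedule whose profit is at least its weight, since by convexity any $k$ slots of one step are charged at least $c(k)$ in total. Convexity also shows that a best matching of $m$ packets needs only slots with $i\le m$, so finitely many slots suffice and they can be created as packets arrive. The slots of step $t$ lock when that step ends. It is therefore enough to be competitive for the following problem.

**Problem 1** (Online Maximum-Weight Matching with Vertex Locking [3])**.** *A finite set $B$ of nodes is initially unlocked, and finitely many events occur one at a time. In an* arrival*, a new node $a\in A$ reveals its edges, of arbitrary real weights, to unlocked nodes of $B$. In a* lock*, some $b\in B$ becomes locked. The algorithm maintains a matching and may revise it freely, except that the partner of a locked node, or its lack of one, is permanent. The goal is to maximize the weight of the final matching.*

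Let $ALG$ be the weight obtained by the algorithm, and let $OPT$ be the maximum weight of a matching in the graph of all revealed edges. Write $f(S,Y)$ for the maximum weight of a matching between node sets $S$ and $Y$, where nodes may stay unmatched. Write $S+a$ for $S\cup\{a\}$.

The algorithm is as follows. Let $X$ be the set of arrived nodes which are not permanently matched, and let $Y$ be the set of unlocked nodes of $B$. After each event, choose any maximum-weight matching between $X$ and $Y$, and call it the *plan*. When $b$ locks, the plan's edge at $b$, if there is one, becomes permanent. The plan and the permanent edges together form a maximum-weight matching subject to the locks, so this is exactly the algorithm of [3]. We may assume that every node of $B$ eventually locks, since locking the remaining nodes according to the final plan changes neither $ALG$ nor $OPT$.

**Lemma 1** (Shapley [8])**.** *In any weighted bipartite graph, let $S\subseteq T$ and $a\notin T$ lie on one side, and let $Y$ lie on the other. Then*
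$$f(T+a,Y)-f(T,Y)\le f(S+a,Y)-f(S,Y).$$

*Proof.* Let $M$ and $N$ be matchings attaining $f(S,Y)$ and $f(T+a,Y)$. Since $M$ misses $a$, the component of $a$ in $M\cup N$ is a path starting at $a$, possibly with no edges, whose edges lie alternately in $N$ and $M$. Walking from $a$, we return to $a$'s side only along edges of $M$, so every other node of the path on that side is in $S$.

Swap the edges of $M$ and $N$ along this path. As the path is a whole component, we again have two matchings, with the same total weight. The new $M$ is between $S+a$ and $Y$. The new $N$ misses $a$, and is between $T$ and $Y$ because $S\subseteq T$. Hence $f(S,Y)+f(T+a,Y)\le f(S+a,Y)+f(T,Y)$. □

**Theorem 1.** *On every instance of Problem 1, and however ties are broken, the algorithm satisfies $OPT\le 2\,ALG$.*

*Proof.* Fix an optimum matching $O$. Give each $a\in A$ a *twin* $a^*$, a new node with the same neighbors and edge weights. The twin joins a set $X^*$ when $a$ arrives, and leaves when the partner of $a$ in $O$, if there is one, locks. Define
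$$\Phi=f(X\cup X^*,Y)-2f(X,Y).$$
Then $\Phi=0$ at the start, when $X$ and $X^*$ are empty, and at the end, when $Y$ is empty.

Suppose $a$ arrives. In terms of the sets just before the arrival, let
$$\Delta=f(X+a,Y)-f(X,Y)=f(X+a^*,Y)-f(X,Y).$$
Add $a$ and then $a^*$ to $X\cup X^*$. By Lemma 1 with $S=X$, each addition raises the first term of $\Phi$ by at most $\Delta$. Since $2f(X,Y)$ rises by exactly $2\Delta$, the potential does not increase.

Suppose $b$ locks. Let $alg_b$ and $opt_b$ be the weights of the edges at $b$ in the plan and in $O$, with a missing edge counted as zero.

- The value $f(X,Y)$ falls by at most $alg_b$, because the rest of the plan remains available.
- The value $f(X\cup X^*,Y)$ falls by at least $opt_b$. Indeed, the sets only shrink, so a matching available after the lock was also available before it. If $ab\in O$, then both $a^*$ and $b$ leave at this lock, so that matching was available together with the edge $a^*b$.

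Thus $\Phi$ changes by at most $2\,alg_b-opt_b$. Summing over all events gives $0\le 2\,ALG-OPT$. □

By the reduction above, the algorithm is 2-competitive for multi-speed scheduling of unit-size packets with convex energy costs, even when values depend on the time of transmission.

## A Comparison with the Greedy Rule

Nothing in this appendix is needed for Theorem 1.

Let $w_{ab}$ be the weight of edge $ab$, and let $m_b$ be the weight currently matched to $b$, or zero if $b$ is unmatched. The greedy rule assigns an arriving $a$ to the unlocked neighbor $b$ maximizing $w_{ab}-m_b$, provided this is positive, and abandons the previous partner of $b$. Its usual analysis relies on $m_b$ never decreasing.

The algorithm of Section 2 does not have this property. Let $a$ arrive with $w_{ab}=3$ and $w_{ab'}=2$, and then let $a'$ arrive with the single edge $w_{a'b}=2$. The plan changes from $\{ab\}$ to $\{a'b,ab'\}$, so $m_b$ falls from 3 to 2.

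On the other hand, our proof does apply to the greedy rule. Allow the algorithm to discard forever, between events, any edges outside its current plan, while the twins keep all of theirs. Discarding leaves $f(X,Y)$ unchanged and cannot raise $f(X\cup X^*,Y)$, so it does not increase $\Phi$. The arrival step is unaffected, since Lemma 1 holds in every bipartite graph and $a$ and $a^*$ are identical on arrival. The lock step is unaffected, since it uses only plan edges and twin edges. Hence every such variant is 2-competitive. Discarding no edges gives the algorithm of [3], and discarding all edges outside the plan gives the greedy rule.
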